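\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\asto}{\overset{\rm a.s.}{\longrightarrow}}
\newcommand{\trans}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Determinantal Proof of Consistency for the Random Matrix Estimator of the Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the theorem of Tiomoko and Couillet on the estimation of $\frac1p\sum_{i=1}^pf(\lambda_i(C_1C_2))$, for two covariance matrices $C_1,C_2\in\RR^{p\times p}$, from samples of size proportional to $p$. The proof rests on an exact identity: on average, sampling multiplies each coefficient of the characteristic polynomial of $C_1C_2$ by an explicit constant. Both samples are treated together, and no limit theorem of random matrix theory or resolvent expansion is used.

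The theorem is obtained in full, with almost sure convergence, non-Gaussian data with four moments, and an arbitrary contour. The formulas for the Wasserstein distance, where $f(t)=\sqrt t$, are recovered as an application.
\end{abstract}

\section{Introduction}

Comparing two Gaussian populations by optimal transport leads to a spectral estimation problem. The squared Wasserstein distance between $\mathcal N(0,C_1)$ and $\mathcal N(0,C_2)$ equals $\tr(C_1+C_2)-2\sum_i\sqrt{\lambda_i(C_1C_2)}$, and substituting sample covariances in the last sum is inconsistent when the dimension is comparable to the sample sizes. Building on the contour method of Mestre \cite{Mes}, Tiomoko and Couillet \cite[Theorem~1]{TC} found a consistent estimator of this sum and of its analogues for other analytic functions.

Their argument, the only one we know of, has substantial prerequisites. It applies the limit theorem for sample covariance matrices \cite{SB} twice, once with a random population matrix, and carries a Cauchy integral through an intermediate spectral measure by two changes of variables. It is modelled on \cite{CTZM}, which also draws on the analysis of limiting supports in \cite{SC} and studies separately which contours are valid. Short proofs exist for the basic Mar\v cenko--Pastur theorem, such as the resolvent proof in \cite{Yas}, but they do not address the iteration or the contours.

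The contribution of this article is a proof that needs none of these results. By the Cauchy--Binet formula, $n$ samples multiply the $k$-th elementary symmetric function of the eigenvalues, on average, by $\prod_{j<k}(1-j/n)$. The ratios $1-k/n$ of consecutive multipliers are the correction factors in the estimator. The inequalities of Chebyshev and McDiarmid turn this observation into a direct relation between the sample and population spectra. Runge's theorem then reduces the problem to polynomial $f$, for which the contour can be replaced by a large circle. The limiting support never has to be located.

Several of the ideas come from earlier work. Moments of random Gram determinants are classical \cite{Dem}, as is their factorization into distances (see \cite{NV}). The coefficient identity is an instance of finite free multiplicative convolution \cite{MSS}, and ratios of coefficients are linked to the $S$-transform in \cite{AFPU}. Closest in method is \cite{JKM}, where the coefficients of a real-rooted polynomial are read as the law of a Bernoulli sum and then tilted. Its sequel \cite{JM} treats white sample covariance matrices in the opposite direction to ours, passing from known spectral limits to coefficients. Weighting by a determinant to obtain exact expectations appears in \cite{DM}, and concentration through rank-one changes in \cite{GL}. Combining a crude second moment bound with concentration goes back at least to \cite{Fri}; see \cite{HS} for a recent use with non-Hermitian determinants. Whatever we need from these works is proved below.

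Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:app} specializes it to the Wasserstein distance.

\section{Model and Main Objective}\label{sec:model}

For $a\in\{1,2\}$, we observe $X_a=C_a^{1/2}\tilde X_a\in\RR^{p\times n_a}$, with $C_a$ deterministic and positive definite, and we set $\hat C_a=\frac1{n_a}X_aX_a^\trans$. The entries of $\tilde X_1$ and $\tilde X_2$ are all independent, with mean $0$, variance $1$ and fourth moment at most a constant $\kappa\ge1$. This includes the model of \cite{TC}, where the independence of the entries is implicit (it is stated in \cite{CTZM} and required by \cite{SB}).

\begin{assumption}[Growth Rates]\label{ass}
For $a\in\{1,2\}$, $p/n_a\to c_a\in(0,1)$ as $p\to\infty$, and the operator norms $\|C_a\|$ and $\|C_a^{-1}\|$ remain bounded.
\end{assumption}

Throughout, $p$ is large enough that $p<n_1,n_2$. Write $\lambda_1\le\dots\le\lambda_p$ for the eigenvalues of $\hat C_1\hat C_2$, and put
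\[
\mu_p=\frac1p\sum_{i=1}^p\delta_{\lambda_i},\qquad
\nu_p=\frac1p\sum_{i=1}^p\delta_{\lambda_i(C_1C_2)}.
\]
The measures $\nu_p$ are supported in a fixed compact subset of $(0,\infty)$. The quantity to be estimated is $D(C_1,C_2;f)=\int f\,d\nu_p$.

For a probability measure $\theta$ on $[0,\infty)$ with Stieltjes transform $m_\theta(z)=\int(\lambda-z)^{-1}d\theta(\lambda)$, let
\[
u_\theta(z)=1+zm_\theta(z)=\int\frac{\lambda}{\lambda-z}\,d\theta(\lambda).
\]
The two functions of \cite{TC}, and their quotient, then read
\[
\varphi_p(z)=\frac{z}{1-\frac p{n_1}u_{\mu_p}(z)},\qquad
\psi_p(z)=1-\frac p{n_2}u_{\mu_p}(z),\qquad
w_p=\frac{\varphi_p}{\psi_p}.
\]

Let $\Omega=\CC\setminus(-\infty,0]$. A closed, piecewise $C^1$ contour $\Gamma\subset\Omega$ \emph{surrounds the sample spectra} if it avoids, and winds once around each point of, a compact set $S\subset(0,\infty)$ that contains $\supp\mu_p$ for all large $p$. This includes the contours of \cite{TC}, which lie in the right half-plane and strictly enclose all the supports.

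\section{Main Results}\label{sec:main}

\begin{theorem}[{\cite[Theorem~1]{TC}}]\label{th}
Under Assumption~\ref{ass}, the following holds with probability one. For every contour $\Gamma$ surrounding the sample spectra and every $f$ holomorphic on $\Omega$,
\[
D(C_1,C_2;f)-\hat D(X_1,X_2;f)\to0,
\]
where
\[
\hat D(X_1,X_2;f)=\frac{n_2}{2\pi\imath p}\oint_\Gamma
f\!\left(\frac{\varphi_p(z)}{\psi_p(z)}\right)
\left[\frac{\varphi_p'(z)}{\varphi_p(z)}-\frac{\psi_p'(z)}{\psi_p(z)}\right]\psi_p(z)\,dz.
\]
The same is true for $f$ holomorphic on any other simply connected open set, provided that $\supp\nu_p$ and $w_p(\Gamma)$ stay in a compact subset of it for large $p$.
\end{theorem}

The proviso only keeps the points where $f$ is evaluated inside its domain, which \cite{TC} leaves unspecified. The proof shows that it holds automatically for $\Omega$, and hence for $\sqrt{\cdot}$, $\log$ and all entire functions.

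We start with the exact identity. Let $e_k(A)$ be the $k$-th elementary symmetric function of the eigenvalues of $A$, so that $\det(I_p+tA)=\sum_{k=0}^pe_k(A)t^k$. For a random variable $Y$, write $\|Y\|_2=(\EE Y^2)^{1/2}$.

\begin{lemma}[Coefficients]\label{lem:coef}
For $0\le k\le p$, the variable $\hat e_k=e_k(\hat C_1\hat C_2)$ satisfies
\[
\EE\hat e_k=e_k(C_1C_2)\prod_{j=0}^{k-1}\Big(1-\frac j{n_1}\Big)\Big(1-\frac j{n_2}\Big),
\qquad
\|\hat e_k\|_2\le(p+1)^{2\kappa}\,\EE\hat e_k.
\]
\end{lemma}

\begin{proof}
Consider one sample and drop the index $a$. For a deterministic $B\succeq0$, write $C^{1/2}BC^{1/2}=V\diag(\tau)V^\trans$ with $V$ orthogonal. The matrices $B\hat C$ and $\frac1n\tilde X^\trans V\diag(\tau)V^\trans\tilde X$ have the same nonzero eigenvalues. Since $e_k$ is the sum of the principal $k\times k$ minors, the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
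e_k(B\hat C)=n^{-k}\sum_{|I|=|J|=k}\Big(\prod_{i\in I}\tau_i\Big)\Delta_{IJ},
\qquad \Delta_{IJ}=\det(V_I^\trans\tilde X_J)^2,
\end{equation}
where the subscripts $I$ and $J$ select columns.

Now $\Delta_{IJ}=d_1^2\cdots d_k^2$, where $d_j$ is the distance from the $j$-th column of $V_I^\trans\tilde X_J$ to the span of the preceding ones. Condition on those columns. Unless $d_1\cdots d_{j-1}=0$, we have $d_j^2=x^\trans Px$, where $x$ is the $j$-th column of $\tilde X_J$ and $P$ is a fixed orthogonal projection of rank $r=k-j+1$. This quadratic form has mean $r$ and second moment
\[
r^2+\sum_i(\EE x_i^4-1)P_{ii}^2+2\sum_{i\ne l}P_{il}^2
\le r^2+2\kappa r\le r^2\Big(1+\frac1r\Big)^{2\kappa}.
\]
Multiplying over $r=1,\dots,k$ yields $\EE\Delta_{IJ}=k!$ and $\|\Delta_{IJ}\|_2\le(k+1)^\kappa k!$. As $\tau_i\ge0$, equation \eqref{eq:CB} and the triangle inequality give
\[
\EE e_k(B\hat C)=\frac{k!}{n^k}\binom nk e_k(BC),\qquad
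\|e_k(B\hat C)\|_2\le(p+1)^\kappa\,\EE e_k(B\hat C).
\]
Apply this to the second sample with $B=\hat C_1$, conditionally on $X_1$, and then to the first sample with $B=C_2$.
\end{proof}

The next lemma translates this identity from coefficients to spectra.

\begin{lemma}[Spectra]\label{lem:spec}
Let $H_p(x)=x\prod_{a=1}^2\big(1-\frac p{n_a}u_{\nu_p}(x)\big)$. Under Assumption~\ref{ass}, for every $x<0$,
\[
u_{\mu_p}(H_p(x))-u_{\nu_p}(x)\asto0.
\]
\end{lemma}

\begin{proof}
Put $s=-1/x>0$ and $t=-1/H_p(x)>0$, both deterministic, and
\[
U=u_{\mu_p}(H_p(x))=\frac1p\sum_{i=1}^p\frac{t\lambda_i}{1+t\lambda_i},
\qquad
Z=\prod_{i=1}^p(1+t\lambda_i)=\sum_{k=0}^p\hat e_kt^k.
\]
We show that $U$ is close to its weighted mean $\EE[UZ]/\EE Z$, and then compute that mean.

Setting one column of $X_1$ to zero subtracts a positive semidefinite matrix of rank at most one from $\hat C_2^{1/2}\hat C_1\hat C_2^{1/2}$. By interlacing, this lowers $pU$ by an amount in $[0,1]$, and the same holds for $X_2$. Changing one of the $n_1+n_2$ independent columns therefore changes $U$ by at most $1/p$. McDiarmid's bounded differences inequality \cite{McD} gives, for $\epsilon>0$,
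\[
\PP(|U-\EE U|>\epsilon)\le2e^{-2\epsilon^2p^2/(n_1+n_2)}.
\]
This is exponentially small in $p$, so $U-\EE U\asto0$ by the Borel--Cantelli lemma. Moreover, $0\le U\le1$, and $\|Z\|_2\le(p+1)^{2\kappa}\EE Z$ by Lemma~\ref{lem:coef}. Hence, by Cauchy--Schwarz,
\[
\left|\frac{\EE[UZ]}{\EE Z}-\EE U\right|
\le\epsilon+(p+1)^{2\kappa}\,\PP(|U-\EE U|>\epsilon)^{1/2}=\epsilon+o(1).
\]
It remains to show that $\EE[UZ]/\EE Z-u_{\nu_p}(x)\to0$.

Let $N$ be a sum of $p$ independent Bernoulli variables with parameters $s\lambda_i(C_1C_2)/(1+s\lambda_i(C_1C_2))$. Then $\PP(N=k)$ is proportional to $e_k(C_1C_2)s^k$, the mean of $N$ is $\bar N=p\,u_{\nu_p}(x)$, and its variance is at most $p/4$. We have $pUZ=t\,\partial_tZ=\sum_kk\hat e_kt^k$ and $s/t=\prod_a(1-\bar N/n_a)$. Lemma~\ref{lem:coef} thus gives
\[
p\,\frac{\EE[UZ]}{\EE Z}=\frac{\EE[Nb_N]}{\EE b_N},
\qquad b_k=q_0\cdots q_{k-1},\qquad
q_j=\frac{(n_1-j)(n_2-j)}{(n_1-\bar N)(n_2-\bar N)}.
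\]
Since $q_j>1$ exactly when $j<\bar N$, the largest weight is $b_*=b_{\lceil\bar N\rceil}$. Since $n_a-\bar N\ge n_a-p$ is of order $p$, we have $q_j=1+O(p^{-1/2})$ uniformly for $|j-\bar N|\le\sqrt p$. For $|k-\bar N|\le\sqrt p$, the ratio $b_k/b_*$ is a product of at most $\sqrt p+1$ such factors or their inverses, so it is at least a constant $\delta>0$. Chebyshev's inequality then gives $\EE b_N\ge\frac34\delta b_*$, and
\[
\left|\frac{\EE[Nb_N]}{\EE b_N}-\bar N\right|
\le\frac{b_*\,\EE|N-\bar N|}{\frac34\delta b_*}=O(\sqrt p).
\]
Dividing by $p$ completes the proof.
\end{proof}

The rest of the argument is deterministic.

\begin{proof}[Proof of Theorem~\ref{th}]
Fix an outcome for which Lemma~\ref{lem:spec} holds at all rational $x<0$, and then fix $\Gamma$, $S$ and $f$. Every subsequence has a further subsequence along which $\mu_p\to\mu$ and $\nu_p\to\nu$ weakly, and it suffices to argue along the latter. Both limits have compact support in $(0,\infty)$, and $u_{\mu_p}\to u_\mu$ locally uniformly on $\CC\setminus S$. Set
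\[
w(z)=\frac{z}{\prod_a(1-c_au_\mu(z))},\qquad
H(z)=z\prod_a(1-c_au_\nu(z)).
\]

\emph{Step 1: $H$ inverts $w$.} We claim that
\begin{equation}\label{eq:inv}
u_\nu(w(z))=u_\mu(z),\quad\text{and hence}\quad H(w(z))=z,
\qquad z\in\CC\setminus[0,\infty).
\end{equation}
By Lemma~\ref{lem:spec} and continuity, $u_\mu(H(x))=u_\nu(x)$ for all $x<0$, so that $w(H(x))=x$. On this half-line $(1-c_1)(1-c_2)\le H(x)/x\le1$, so $H$ maps $(-\infty,0)$ onto itself. This proves \eqref{eq:inv} for $z<0$. If $\arg z=\vartheta\in(0,\pi)$, then
\[
1-c_au_\mu(z)=(1-c_a)+c_a\int\frac z{z-\lambda}\,d\mu(\lambda)
\]
is an average of points in the convex sector $\{\zeta\ne0:\vartheta-\pi<\arg\zeta\le0\}$. Thus $w(z)$ is finite and has an argument in $[\vartheta,2\pi-\vartheta)$. By conjugation symmetry, $w$ maps $\CC\setminus[0,\infty)$ holomorphically into itself, and \eqref{eq:inv} follows from the identity theorem.

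\emph{Step 2: reduction to polynomials.} The function $w$ is meromorphic on $\CC\setminus S$. Let nonreal $z$ tend to $z_0\in\CC\setminus S$ in the relation $H(w(z))=z$. Since $H(\zeta)\to\infty$ as $\zeta\to\infty$, the point $z_0$ is not a pole of $w$. If $w(z_0)\in(-\infty,0]$, then $z_0=H(w(z_0))\in(-\infty,0]$. Therefore $w$ is holomorphic on $\CC\setminus S$, and $w(\Gamma)\subset\Omega$.

It follows that $w_p\to w$ and $w_p'\to w'$ uniformly on $\Gamma$, and that $w_p(\Gamma)$ eventually stays in a compact subset of $\Omega$. In both cases of the theorem, some compact subset $K$ of the domain of $f$ thus contains $w_p(\Gamma)\cup\supp\nu_p$ for large $p$. Since
\begin{equation}\label{eq:Dhat}
\hat D(X_1,X_2;f)=\frac1{2\pi\imath}\oint_\Gamma f(w_p)\,\frac{w_p'}{w_p}\Big(\frac{n_2}p-u_{\mu_p}\Big)dz,
\end{equation}
both $D$ and $\hat D$ are linear in $f$ and bounded by a fixed multiple of $\sup_K|f|$ for large $p$. By Runge's theorem, a function holomorphic on a simply connected open set is a locally uniform limit of polynomials \cite[Theorem~13.11]{Rud}. We may therefore assume that $f$ is a polynomial.

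\emph{Step 3: a large circle.} Let $p\to\infty$ in \eqref{eq:Dhat}. The term containing $1/c_2$ integrates to zero, because $f(\zeta)/\zeta$ has a primitive on $\Omega$. The limit is thus
\[
L=-\frac1{2\pi\imath}\oint_\Gamma f(w)\,\frac{w'}w\,u_\mu\,dz.
\]
The only zero of $w$ is a simple zero at $0$, where $u_\mu(0)=1$. Outside $S$, the only possible singularity of the integrand is therefore a pole at $0$ with residue $f(0)$, and $\Gamma\subset\Omega$ does not wind around it. Replacing $\Gamma$ by a large circle $\gamma$ and using \eqref{eq:inv}, we get
\[
L=f(0)-\frac1{2\pi\imath}\oint_{w\circ\gamma}f(\zeta)\frac{u_\nu(\zeta)}\zeta\,d\zeta
=f(0)+\int\left[\frac1{2\pi\imath}\oint_{w\circ\gamma}f(\zeta)\Big(\frac1{\zeta-\lambda}-\frac1\zeta\Big)d\zeta\right]d\nu(\lambda).
\]
As $w(z)/z\to1$ at infinity, the curve $w\circ\gamma$ winds once around $0$ and around each point of $\supp\nu$. The bracket equals $f(\lambda)-f(0)$ by Cauchy's formula. Hence $L=\int f\,d\nu$, which is also the limit of $D(C_1,C_2;f)$.
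\end{proof}

\section{Application to the Wasserstein Distance}\label{sec:app}

We now recover the expressions of \cite[Theorem~2]{TC} for $f=\sqrt{\cdot}$. The contour deformation is the one used there, but a preliminary integration by parts removes its divergent terms. Label the samples so that $n_1\le n_2$. Let $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$ and $v=(\sqrt{\lambda_1},\dots,\sqrt{\lambda_p})^\trans$. Denote by $\xi_j$ and $\eta_j$ the eigenvalues, in increasing order, of $\Lambda-vv^\trans/n_1$ and $\Lambda-vv^\trans/n_2$. They lie in $[(1-p/n_1)\lambda_1,\lambda_p]$. In Theorem~\ref{th} we may therefore take for $\Gamma$ a circle in the right half-plane, centered on the real axis, that encloses $S$ and all these points for large $p$.

\begin{corollary}[Square Root Functional]
In this setting, for large $p$, the consistent estimate $\hat D=\hat D(X_1,X_2;\sqrt\cdot)$ is given as follows. If $n_1=n_2$, then
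\[
\hat D=\frac{2n_1}p\sum_{j=1}^p\big(\sqrt{\lambda_j}-\sqrt{\xi_j}\big).
\]
If $n_1<n_2$ and the $\lambda_j$ are distinct (as they almost surely are for Gaussian data), then
\[
\hat D=\frac{2\sqrt{n_1n_2}}p\sum_{j=1}^p\sqrt{\lambda_j}
+\frac{2n_2}{\pi p}\sum_{j=1}^p\int_{\xi_j}^{\eta_j}\sqrt{-w_p(x)}\,\psi_p'(x)\,dx.
\]
\end{corollary}

\begin{proof}
The determinant formula for a rank-one update gives $z/\varphi_p(z)=\prod_j\frac{z-\xi_j}{z-\lambda_j}$ and $\psi_p(z)=\prod_j\frac{z-\eta_j}{z-\lambda_j}$. Put $\rho(z)=\prod_j\sqrt{(z-\eta_j)/(z-\xi_j)}$, with principal square roots. On $\Gamma$ we have $\sqrt{w_p}=\sqrt z\,\rho/\psi_p$, because both sides are continuous and nonzero, have equal squares, and are positive at the rightmost point. Integrating by parts,
\[
\hat D=-\frac{n_2}{\pi\imath p}\oint_\Gamma\sqrt z\,\rho(z)\,\frac{\psi_p'(z)}{\psi_p(z)}\,dz.
\]
If $n_1=n_2$, then $\rho=1$ and the residue theorem gives the first formula.

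In the second case, $u_{\mu_p}$ increases between its poles and takes the values $n_1/p$ at $\xi_j$ and $n_2/p$ at $\eta_j$. So $\lambda_{j-1}<\xi_j<\eta_j<\lambda_j$, with $\lambda_0=0$, and $\psi_p>0$ on $(\xi_j,\eta_j)$. Collapse $\Gamma$ onto the poles $\lambda_j$ and the cuts $[\xi_j,\eta_j]$. The endpoints of the cuts are inverse square root singularities and contribute nothing. As $\rho(\lambda_j)=\sqrt{n_1/n_2}$, the poles give the first sum. As $\rho$ has boundary values $\imath|\rho|$ above each cut and $-\imath|\rho|$ below it, the cuts give the second.
\end{proof}

\section{Concluding Remarks}

The proof gives the estimator a finite-dimensional meaning: the map $w_p$ undoes the factors $(1-k/n_1)(1-k/n_2)$ of Lemma~\ref{lem:coef}, evaluated at $k=p\,u_{\mu_p}(z)$. Neither lemma uses the bounds on $C_a$ and $C_a^{-1}$, which enter only in the deterministic part.

The coefficients also shed light on the restriction $c_a<1$ discussed in \cite{TC}. When $p>n_a$, the coefficients $\hat e_k$ with $k>n_a$ vanish identically, so no multiplicative correction can restore them. Correspondingly, for $c_a>1$ the factor $1-c_au_\nu$ vanishes somewhere on the negative axis, and $H$ no longer preserves that half-line. We make no claim of consistency in this regime.

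\begin{thebibliography}{99}

\bibitem{Mes} X. Mestre, ``Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{TC} M. Tiomoko and R. Couillet, ``Random matrix-improved estimation of the Wasserstein distance between two centered Gaussian distributions,'' arXiv:1903.03447, 2019.

\bibitem{SB} J. W. Silverstein and Z. D. Bai, ``On the empirical distribution of eigenvalues of a class of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol.~54, 1995.

\bibitem{CTZM} R. Couillet, M. Tiomoko, S. Zozor, and E. Moisan, ``Random matrix-improved estimation of covariance matrix distances,'' arXiv:1810.04534, 2018.

\bibitem{SC} J. W. Silverstein and S.-I. Choi, ``Analysis of the limiting spectral distribution of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol.~54, 1995.

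\bibitem{Yas} P. Yaskov, ``A short proof of the Marchenko--Pastur theorem,'' arXiv:1506.04922, 2015.

\bibitem{Dem} A. Dembo, ``On random determinants,'' \emph{Quart. Appl. Math.}, vol.~47, pp.~185--195, 1989.

\bibitem{NV} H. H. Nguyen and V. Vu, ``Random matrices: Law of the determinant,'' \emph{Ann. Probab.}, vol.~42, pp.~146--167, 2014.

\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Finite free convolutions of polynomials,'' \emph{Probab. Theory Related Fields}, vol.~182, 2022.

\bibitem{AFPU} O. Arizmendi, K. Fujie, D. Perales, and Y. Ueda, ``$S$-transform in finite free probability,'' arXiv:2408.09337, 2024.

\bibitem{JKM} J. Jalowy, Z. Kabluchko, and A. Marynych, ``Zeros and exponential profiles of polynomials I: Limit distributions, finite free convolutions and repeated differentiation,'' arXiv:2504.11593, 2025.

\bibitem{JM} J. Jalowy and A. Marynych, ``Zeros and exponential profiles of (random) polynomials III: Fluctuations,'' arXiv:2611.36092, 2026.

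\bibitem{DM} M. Derezi\'nski and M. W. Mahoney, ``Distributed estimation of the inverse Hessian by determinantal averaging,'' arXiv:1905.11546, 2019.

\bibitem{GL} A. Guntuboyina and H. Leeb, ``Concentration of the spectral measure of large Wishart matrices with dependent entries,'' \emph{Electron. Commun. Probab.}, vol.~14, 2009.

\bibitem{Fri} A. M. Frieze, ``On the independence number of random graphs,'' \emph{Discrete Math.}, vol.~81, 1990.

\bibitem{HS} Y. Han and Z. Song, ``A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices,'' arXiv:2611.25547, 2026.

\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, pp.~148--188.

\bibitem{Rud} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill, 1987.

\end{thebibliography}
\end{document}
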